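# A Short Proof of the Comparison Theorem for Group Steiner Tree Formulations

Claude

*Autonomous unpublished manuscript*

Myung (2011) compared the linear programming relaxations of seven formulations of the group Steiner tree problem. For nonnegative edge costs, five of them give the same bound, and the other two are no stronger and are incomparable with each other. We give a short proof of this theorem. A least-squares orientation turns any solution of the smallest node variable formulation into a solution of the directed cut formulation, and a single uncrossing inequality leads back to the largest one.

**Keywords:** Group Steiner tree, LP relaxation, Fractional orientation.

## 1. Introduction

An instance of the group Steiner tree problem (GSTP) consists of a graph $G=(V,E)$, edge costs $c\ge 0$, and nonempty node sets $V_k$, $k\in K=\{1,\dots,m\}$, called groups. A tree in $G$ that meets every group is a group Steiner tree, and we seek a cheapest one. The problem goes back to Reich and Widmayer (1990). When all groups are singletons, it is the Steiner tree problem (STP).

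Myung (2011) compared the linear programming (LP) relaxations of seven formulations of the GSTP. We know of no other proof of his theorem. Most of his proof concerns the passage from a small node variable formulation, (sub3), to a larger one, (sub2). It decreases an edge variable and a node variable together, in two rounds, each with its own uncrossing argument. An auxiliary transportation network then provides an orientation whose in-degrees equal the node variables, and a separate argument returns from orientations to (sub3).

For the STP, the corresponding equivalences are due to Goemans and Myung (1993), and Vicari (2020) simplified several of them. Vicari's subtour formulation retains a constraint for every node set, which (sub3) does not. He also refers to Goemans and Myung for the fact that the stronger subtour constraints leave the optimum unchanged.

Our proof orients first and decreases afterwards. The key observation is that the in-degrees need not equal the node variables: an orientation that is closest to them in the least-squares sense already satisfies all cut constraints. After that, only one arc is decreased at a time, and one uncrossing inequality gives all the missing constraints of (sub2). The joint perturbations and the transportation network disappear, and the inequalities between the optimal values close into a cycle. The only result we quote is the max-flow min-cut theorem, and only for the flow formulations.

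The tools themselves are known. Least-squares orientations occur in load balancing and density decompositions (Hajek, 1990; Danisch *et al*., 2017), and are related to the minimum-norm bases of Fujishige (1980). Inequality (26) below is the group analogue of one in Goemans and Myung (1993, Theorem 6). It is also close to the flame theorem of Lovász (1973), whose fractional version is due to Joó (2020). The summation in claim (iv) is of the kind used for Steiner partition inequalities (see Vicari, 2020, Section 2.6). Our contribution is the use of a least-squares orientation in claim (i) and the shorter proof that it makes possible.

## 2. Notation

For a vector $z$ and a set $N$ of indices, $z(N)=\sum_{i\in N}z_i$. The set of edges with both ends in $S\subseteq V$ is $E(S)$. For a partition $S_1,\dots,S_p$ of $V$, the set of edges joining different parts is $\delta(S_1,\dots,S_p)$. In a digraph, $\delta^-(S)$ and $\delta^+(S)$ are the sets of arcs entering and leaving $S$. We omit the braces around a single node.

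Let $\Theta_2$ be the family of subsets of $V$ that contain some group, and let $\Theta_1$ consist of the other subsets. Every superset in $V$ of a member of $\Theta_2$ is again in $\Theta_2$. We put $K_1=K\setminus\{1\}$.

Let $A$ contain the two arcs $(i,j)$ and $(j,i)$ for each edge $\{i,j\}\in E$. Take new nodes $r$ and $t_k$, $k\in K_1$, and put
$$A_1=\{(r,j): j\in V_1\},\qquad A_k=\{(j,t_k): j\in V_k\}\quad(k\in K_1).$$
The digraph $D$ has nodes $V\cup\{r\}$ and arcs $A\cup A_1$. Adding all $t_k$ and $A_k$, $k\in K_1$, gives the digraph $\widetilde D$.

## 3. Earlier Formulations

The formulations and the constraint numbers (1)–(23) follow Myung (2011). Every formulation has the objective
$$\min \sum_{e\in E}c_ex_e. \tag{1}$$

### 3.1 The Multicut Formulation

A partition $S_1,\dots,S_p$ of $V$ is a *group-partition* if $V\setminus S_h\in\Theta_2$ for every $h$. Formulation **(mcut)**, of Ferreira and de Oliveira Filho (2006), has the constraints
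$$x(\delta(S_1,\dots,S_p))\ge1\quad\text{for every group-partition}, \tag{2}$$
$$x\ge0, \tag{3}$$
$$x\text{ integer}. \tag{4}$$

### 3.2 Formulations with Node Variables

Formulation **(sub1)**, of Feremans *et al*. (2001), has a variable $y_i$ for each $i\in V$. It consists of (3), (4) and
$$y(V_k)\ge1,\quad k\in K, \tag{5}$$
$$x(E)=y(V)-1, \tag{6}$$
$$x(E(S))\le y(S)-y_i,\quad i\in S\subseteq V, \tag{7}$$
$$x_e\le1,\quad e\in E, \tag{8}$$
$$y_i\le1,\quad i\in V, \tag{9}$$
$$y\ge0, \tag{10}$$
$$y\text{ integer}. \tag{11}$$
Formulation **(sub2)**, of Salazar (2000), replaces (7) by
$$x(E(S))\le y(S)-y_i,\quad i\in S\in\Theta_1, \tag{12}$$
$$x(E(S))\le y(S)-1,\quad S\in\Theta_2. \tag{13}$$

### 3.3 The Degree Constrained Formulation

Formulation **(dcs)**, of Haouari and Chaouachi (2006), has arc weights $w$ and flows $f^k$, $k\in K_1$, on $\widetilde D$. Its constraints are
$$w(\delta^+(r))=1, \tag{14}$$
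$$w(\delta^-(t_k))=1,\quad k\in K_1, \tag{15}$$
$$f^k(\delta^+(j))-f^k(\delta^-(j))=\begin{cases}1&j=r,\\-1&j=t_k,\\0&\text{otherwise},\end{cases}\qquad k\in K_1, \tag{16}$$
$$f^k\le w,\quad k\in K_1, \tag{17}$$
$$x_e=w_{ij}+w_{ji},\quad e=\{i,j\}\in E, \tag{18}$$
$$f^k\ge0,\quad k\in K_1, \tag{19}$$
$$w\ge0, \tag{20}$$
$$w\text{ integer}. \tag{21}$$

## 4. Myung's Compact Formulations

Formulation **(sub3)** is (sub2) without (8), (9) and (12). The last two formulations are defined on $D$. Formulation **(flow)** consists of (14), (17)–(21) and
$$f^k(\delta^+(j))-f^k(\delta^-(j))=\begin{cases}1&j=r,\\0&j\in V\setminus V_k,\end{cases}\qquad k\in K_1. \tag{22}$$
Formulation **(cut)** consists of (14), (18), (20), (21) and
$$w(\delta^-(S))\ge1,\quad S\in\Theta_2. \tag{23}$$

We call a vector $w$ on the arcs of $D$ an *orientation* of $x$ if it satisfies (14), (18) and (20). For $S\subseteq V$ we write $\rho(S)=w(\delta^-(S))$, which includes the arcs from $r$. For every orientation, $\rho(V)=1$ and
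$$\sum_{i\in S}\rho(i)=\rho(S)+x(E(S)), \tag{24}$$
since an arc with its head in $S$ either enters $S$ or lies inside $S$. Comparing contributions arc by arc also shows that $\rho$ is submodular:
$$\rho(S\cap U)+\rho(S\cup U)\le\rho(S)+\rho(U).$$

## 5. Comparing the LP Relaxations

The LP relaxation of a formulation omits (4), (11) and (21). We write $F(\cdot)$ for its feasible region, $F_x(\cdot)$ for the projection of that region onto the $x$ variables, and $v(\cdot)$ for its optimal value, which is $+\infty$ if the region is empty.

**Theorem 1** (Myung, 2011)**:** For every instance of the GSTP with $c\ge0$,
$$v(\mathrm{sub2})=v(\mathrm{sub3})=v(\mathrm{dcs})=v(\mathrm{cut})=v(\mathrm{flow}),$$
$$v(\mathrm{sub1})\le v(\mathrm{sub2}),\qquad v(\mathrm{mcut})\le v(\mathrm{sub2}).$$
Each of $v(\mathrm{mcut})<v(\mathrm{sub1})$ and $v(\mathrm{mcut})>v(\mathrm{sub1})$ holds for some instance.

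**Proof:** We establish four claims and then give the two instances. Since $F(\mathrm{sub2})\subseteq F(\mathrm{sub3})$, claims (i) and (ii) yield
$$v(\mathrm{sub3})\le v(\mathrm{sub2})\le v(\mathrm{cut})\le v(\mathrm{sub3}),$$
and claim (iii) gives the remaining equalities.

**(i) $v(\mathrm{cut})\le v(\mathrm{sub3})$**

Let $(x,y)\in F(\mathrm{sub3})$. The orientations of $x$ form a nonempty compact set. Choose one, $w$, that minimizes
$$\sum_{i\in V}b_i^2,\qquad\text{where } b_i=\rho(i)-y_i.$$
We show that $(x,w)\in F(\mathrm{cut})$. By (24), $\rho(S)=y(S)-x(E(S))+b(S)$, so (6) and (13) give
$$b(V)=0,\qquad \rho(S)\ge1+b(S)\quad(S\in\Theta_2). \tag{25}$$

Let $T=\{i\in V:b_i>0\}$. No arc $(j,i)$ with $j\in V\setminus T$ and $i\in T$ has positive weight. Otherwise, moving a small weight $\varepsilon>0$ from $(j,i)$ to $(i,j)$ would change the sum of squares by $2\varepsilon(b_j-b_i+\varepsilon)<0$. Hence $\rho(T)\le 1$, by (14).

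If $V_1\subseteq T$, then (25) would give $\rho(T)\ge1+b(T)>1$. So there is a node $j\in V_1\setminus T$. It follows that no arc $(r,i)$ with $i\in T$ has positive weight either, since moving $\varepsilon$ from it to $(r,j)$ would give the same improvement. Thus $\rho(T)=0$.

For every $S\in\Theta_2$ we now have
$$\rho(S)=\rho(S)+\rho(T)\ge\rho(S\cup T)\ge1+b(S\cup T)\ge1.$$
The last step holds because $b(V)=0$ and $b\le0$ outside $T$. This is (23).

**(ii) $v(\mathrm{sub2})\le v(\mathrm{cut})$**

Take any point of $F(\mathrm{cut})$. Among the points of $F(\mathrm{cut})$ that are coordinatewise at most this one, choose $(x,w)$ with $x(E)$ minimum. As $c\ge0$, the cost has not increased. Each arc of $A$ with positive weight enters some $U\in\Theta_2$ with $\rho(U)=1$, since otherwise we could decrease its weight and the corresponding $x_e$.

We prove by induction on $|S|$ that
$$\rho(i)\le\rho(S),\qquad i\in S\subseteq V. \tag{26}$$
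This is clear if no arc of positive weight goes from a node of $S$ to $i$, and in particular if $S=\{i\}$. Otherwise take such an arc, and a set $U\in\Theta_2$ with $\rho(U)=1$ that it enters. Then $i\in S\cap U\subsetneq S$, and $\rho(S\cup U)\ge1$ by (23). Therefore
$$\rho(i)\le\rho(S\cap U)\le\rho(S)+\rho(U)-\rho(S\cup U)\le\rho(S).$$

Now put $y_i=\rho(i)$, so that $y(S)-x(E(S))=\rho(S)$ by (24). Constraints (6), (12) and (13) become $\rho(V)=1$, (26) and (23), respectively. Constraint (5) holds because $y(V_k)\ge\rho(V_k)\ge1$. Taking $S=\{i,j\}$ and $S=V$ in (26) gives $x_{\{i,j\}}\le y_j\le1$, and the latter bound holds for every node. This proves (8) and (9). Finally $x,y\ge0$, so $(x,y)\in F(\mathrm{sub2})$.

**(iii) $F_x(\mathrm{cut})\subseteq F_x(\mathrm{dcs})\subseteq F_x(\mathrm{flow})\subseteq F_x(\mathrm{cut})$**

By the max-flow min-cut theorem (Ford and Fulkerson, 1962), a capacitated digraph has a unit $r$–$t$ flow if and only if every node set containing $t$ but not $r$ is entered by arcs of total capacity at least 1.

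Let $(x,w)\in F(\mathrm{cut})$ and $k\in K_1$. Give $D$ the capacities $w$, and add $t_k$ and the arcs $A_k$ with infinite capacity. A set $S\cup\{t_k\}$ has finite entering capacity only if $V_k\subseteq S$, and that capacity is then $\rho(S)\ge1$. So there is a unit $r$–$t_k$ flow $f^k$. Extend it by zero to $\widetilde D$, and define $w=f^k$ on $A_k$. Doing this for every $k\in K_1$ gives a point of $F(\mathrm{dcs})$.

In any point of $F(\mathrm{dcs})$, the flow $f^k$ vanishes on $A_l$ for $l\in K_1\setminus\{k\}$, because no arc leaves $t_l$. Restricting $f^k$ to $D$ therefore affects conservation only at nodes of $V_k$. The restriction is a point of $F(\mathrm{flow})$.

Finally, take a point of $F(\mathrm{flow})$, and let $V_k\subseteq S\subseteq V$. If $k=1$, then $\rho(S)\ge1$ by (14). Otherwise, summing (22) over $\{r\}\cup(V\setminus S)$ gives $\rho(S)\ge f^k(\delta^-(S))\ge1$. So (23) holds.

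**(iv) $v(\mathrm{sub1})\le v(\mathrm{sub2})$ and $v(\mathrm{mcut})\le v(\mathrm{sub2})$**

Constraints (9), (12) and (13) imply (7), which proves the first inequality. For the second, it suffices to show that every $(x,y)\in F(\mathrm{sub3})$ satisfies (2). Let $S_1,\dots,S_p$ be a group-partition. Subtracting (13) for $V\setminus S_h$ from (6) shows that the edges meeting $S_h$ have total weight at least $y(S_h)$. In the sum over $h$, edges between parts are counted twice and all other edges once. Hence
$$x(E)+x(\delta(S_1,\dots,S_p))\ge y(V)=x(E)+1,$$
which is (2).

**The two instances.** Both are Myung's, except that we omit an edge of infinite cost from the second.

First take a triangle with unit costs and three singleton groups. Every group-partition separates the ends of at least two edges, so $x\equiv\frac12$ belongs to $F(\mathrm{mcut})$. On the other hand, (5) and (6) force $x(E)\ge2$. Thus $v(\mathrm{mcut})\le\frac32<2\le v(\mathrm{sub1})$.

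Next take the path with edges $\{1,2\}$ and $\{2,3\}$, of costs 0 and 1, and the groups $\{1,2\}$ and $\{3\}$. These groups form a group-partition, so $v(\mathrm{mcut})\ge1$. The point $x\equiv\frac12$, $y=(\frac12,\frac12,1)$ satisfies (5). It is the average of the incidence vectors of two trees, the whole path and the single node 3, so it also satisfies (3) and (6)–(10). Thus $v(\mathrm{sub1})\le\frac12<v(\mathrm{mcut})$. □

Myung's corollary on the integer program follows from the argument for (iv).

**Corollary 2:** For $c\ge0$, (sub3) is a valid formulation of the GSTP. That is, every group Steiner tree gives a feasible solution of the same cost, and the support of every feasible solution contains a group Steiner tree of no greater cost.

**Proof:** The incidence vector of a group Steiner tree satisfies (5) and (6). It satisfies (13) because each $S\in\Theta_2$ induces a nonempty forest in the tree.

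Conversely, let $(x,y)$ be an integer solution. Some component of the graph $(V,\{e:x_e\ge1\})$ meets every group, since otherwise the components would form a group-partition violating (2). A spanning tree of that component is a group Steiner tree of cost at most $\sum_e c_ex_e$. □
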